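\documentclass[12pt,reqno]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{Cov}

\begin{document}
\title{On the identifiability of the Hurst parameter of rough stochastic volatility models with an arbitrary continuous link function}
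\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han and Schied [\textit{arXiv 2504.09276}] estimate the Hurst parameter $H$ of a fractional Brownian motion with drift, $X$, from the antiderivative of $g\circ X$, where $g$ is an unknown $C^2$-function. If $g$ is not smooth, their estimator can converge to any number in $(0,H)$. We prove that one trajectory nevertheless determines $H$ for every continuous $g$, provided only that $g\circ X$ is not constant. The proof compares the fastest single oscillation of a given small size with the fastest pair of nearby oscillations of that size. The ratio of their durations converges to a limit that depends on $H$ but not on $g$. This leads to an estimator, based on discrete observations of the integrated variance, that is consistent for all continuous $g$ and has an almost sure logarithmic rate when $g$ is H\"older continuous of any order.
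\end{abstract}

\section{Introduction and statement of the main results}

Let the price of an asset satisfy $dS_t=\sigma_tS_t\,dB_t$ for a Brownian motion $B$, and suppose that the spot variance is a function of a single factor, $\sigma_t^2=g(X_t)$. We call $g$ the \emph{link function}. The best known example is the model of Gatheral, Jaisson and Rosenbaum \cite{GJR}, in which $g(x)=e^{2x}$ and $X$ is a fractional Ornstein--Uhlenbeck process with Hurst parameter $H\approx0.1$. Inference on $H$ starts from the integrated variance
\begin{equation}\label{eq Y}
Y_t=\langle\log S\rangle_t=\int_0^tg(X_u)\,du,\qquad 0\le t\le1.
\end{equation}
Throughout the paper, $g:\bR\to\bR$ is deterministic, and the law of $X$ on $C[0,1]$ is absolutely continuous with respect to that of $x_0+W^H$, where $x_0\in\bR$ and $W^H$ is a fractional Brownian motion with $H\in(0,1)$. By \cite[Theorem 1.4]{HSGirsanov}, this covers the fractional Ornstein--Uhlenbeck process and all the drifted fractional Brownian motions considered in \cite{HSRate}.

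Bolko et al.~\cite{Bolko} and Fukasawa et al.~\cite{Fukasawa} estimate $H$ for an exponential link, and Chong et al.~\cite{Chong} do so for semi-parametric Volterra dynamics of the variance. The study of unknown links goes back to Hall and Roy \cite{HallRoy} and to Chan and Wood \cite{ChanWood}, who estimate the fractal index from point observations of a smooth function of a Gaussian process. The pathwise estimator of Cont and Das \cite{ContDas} is also stable under smooth transformations. For point observations, the order patterns of Bandt and Shiha \cite{BandtShiha} allow one to replace smoothness by strict monotonicity.

For discrete observations of \eqref{eq Y}, Han and Schied \cite{HSDerivative} introduced the estimator
\begin{equation}\label{eq Rn}
\wh\cR_n(Y)=1-\frac1{2n}\log_2\sum_{k=0}^{2^n-1}\vartheta_{n,k}^2,\qquad
\vartheta_{n,k}=2^{3n/2+3}\Big(Y_{\frac{4k}{2^{n+2}}}-2Y_{\frac{4k+1}{2^{n+2}}}+2Y_{\frac{4k+3}{2^{n+2}}}-Y_{\frac{4k+4}{2^{n+2}}}\Big).
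\end{equation}
Its scale-invariant version is $\cR^s_n(Y)=\wh\cR_n(b_nY)$, where $b_n>0$ minimizes $\sum_{k=n-m}^n\alpha_{n-k}(\wh\cR_k(bY)-\wh\cR_{k-1}(bY))^2$ for fixed weights $\alpha_0>0$ and $\alpha_1,\dots,\alpha_m\ge0$. In \cite{HSRate}, they prove the almost sure rate $|\cR^s_n(Y)-H|=\mathcal O(\sqrt n\,2^{-(\frac H2\wedge\frac14)n})$ when $g\in C^2(\bR)$ and $\int_0^1g'(X_u)^2\,du>0$.

These two estimators measure the roughness of $g\circ X$, and it is the smoothness of $g$ that ties this roughness to $H$. Otherwise, the exponents of $g$ and $X$ may multiply, as is familiar from iterated Brownian motion. The following proposition records the consequence.

\begin{proposition}\label{prop fail}
For $0<R<H<1$, there is a locally H\"older continuous function $g$ such that $\wh\cR_n(Y)\to R$ and $\cR^s_n(Y)\to R$ almost surely.
\end{proposition}

Thus, the value $0.1$ may come from a factor with $H=0.1$ and a smooth link, or from a standard Brownian motion and an irregular link. We ask whether the data can distinguish between such explanations. That is, is $H$ determined by the trajectory when nothing is known about $g$ except its continuity? Continuity of $g$ is the assumption that makes the volatility a continuous process. It allows links that are nowhere monotone, and whose regularity varies arbitrarily with both location and scale. The answer is affirmative, and it is given in terms of the following two quantities. We write $\osc(f;I)=\sup_If-\inf_If$ and
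\[
\lambda(h):=\exp\big((\log\log(1/h))^2\big),\qquad 0<h\le 1/e.
\]

\begin{definition}\label{def T}
Let $f:[0,1]\to\bR$ be bounded and $\delta>0$. A closed interval $I\subset[0,1]$ is a \emph{$\delta$-crossing} of $f$ if $\osc(f;I)\ge\delta$. The \emph{single crossing time} $T_1(f,\delta)$ is the infimum of all $h\in(0,1/e]$ for which $f$ has a $\delta$-crossing of length at most $h$. The \emph{double crossing time} $T_2(f,\delta)$ is the infimum of all $h\in(0,1/e]$ for which $f$ has two $\delta$-crossings, each of length at most $h$, whose left endpoints are between $\lambda(h)h$ and $3\lambda(h)h$ apart. In both cases, $\inf\emptyset:=1/e$.
\end{definition}

Both times are nondecreasing in $\delta$, and $T_1\le T_2$. If $f$ is continuous, then $T_1>0$. Let $\Omega_g$ be the event that $g\circ X$ is not constant on $[0,1]$.

\begin{theorem}\label{thm main}
Let $H\in(0,1)$, and let $g$ be any continuous function. Then, almost surely on $\Omega_g$,
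\begin{equation}\label{eq main}
\frac{T_2(g\circ X,2^{-k})}{T_1(g\circ X,2^{-k})}=2^{1/(2H)}+\mathcal O\Big(\frac{(\log k)^2}{k}\Big)\qquad\text{as }k\uparrow\infty.
\end{equation}
\end{theorem}

\begin{remark}
We have $\bP(\Omega_g)=1$ unless $g$ is constant near $x_0$. For $g\in C^2(\bR)$, the condition $\bP(\Omega_g)=1$ is the nondegeneracy condition of \cite{HSRate}. Since $Y$ determines $g\circ X$, Theorem \ref{thm main} shows that two nondegenerate models with different Hurst parameters give mutually singular laws for $Y$, whatever their continuous links are. In particular, no continuous function of a one-dimensional Brownian motion or Ornstein--Uhlenbeck process can imitate the model of \cite{GJR}.
\end{remark}

The reason for \eqref{eq main} can be described informally. A crossing occurs when $X$ traverses a spatial interval on which $g$ oscillates by $\delta$. Suppose that $X$ comes close to such intervals of length $\ell$ on $V$ occasions. Then the number of $j$-fold crossings of duration $h$ should be about
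\[
V\exp\Big(-\frac{j\ell^2}{2h^{2H}}\Big),\qquad j=1,2.
\]
Here, the gap $\lambda(h)h$ is long enough to make the two traversals nearly independent, and short enough for the return to the same location to have negligible cost. Both $V$ and $\ell$ depend on $g$ in an uncontrolled way. But $j$ and $h$ enter only through $jh^{-2H}$, and so $T_1^{-2H}\approx2T_2^{-2H}$.

Now suppose that $Y$ is observed only at the times $i2^{-n}$, $0\le i\le2^n$. The difficulty is to decide from the data which levels $\delta$ can be used, because $g\circ X$ may have large oscillations that the integration has made invisible.

\begin{definition}\label{def est}
For $n\ge2$, let $z_n$ be the step function equal to $2^n(Y_{(i+1)2^{-n}}-Y_{i2^{-n}})$ on $[i2^{-n},(i+1)2^{-n})$, extended continuously to $t=1$, and let
\[
\eta_n:=\sup\big\{|z_n(t)-z_n(u)|:|t-u|\le2^{-n/9}\big\}+2^{-n/\log n}.
\]
Let $k_n$ be the largest $k\in\bN$ for which
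\begin{equation}\label{eq admissible}
\eta_n\,\big|\log T_1(z_n,2^{-k-1})\big|\le4^{-k}.
\end{equation}
The \emph{double crossing estimator} is
\[
\wh H_n(Y):=\frac{\log2}{2\,\Theta(z_n,k_n)},\qquad\text{where}\quad\Theta(f,k):=2^k\int_{2^{-k}}^{2^{1-k}}\log\frac{T_2(f,\delta)}{T_1(f,\delta)}\,d\delta.
\]
We set $\wh H_n(Y):=0$ if no $k$ satisfies \eqref{eq admissible} or if the denominator vanishes.
\end{definition}

\begin{theorem}\label{thm est}
Let $H\in(0,1)$, and let $g$ be any continuous function. Then $\wh H_n(Y)\to H$ in probability on $\Omega_g$. If $g$ is locally H\"older continuous of some positive order, then, almost surely on $\Omega_g$,
\[
|\wh H_n(Y)-H|=\mathcal O\Big(\frac{(\log n)^3}{n}\Big).
\]
\end{theorem}

The estimator uses no information about $H$ or the modulus of continuity of $g$. To our knowledge, neither identifiability nor consistent estimation was previously known for this class of links, or even for all H\"older continuous links. Our rate is only logarithmic in the number of observations, and we do not know whether it is optimal. For a link that is known to be smooth, the rate in \cite{HSRate} is much faster. We also do not claim almost sure convergence of $\wh H_n$ for every continuous $g$.

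The problem is related to scenery reconstruction, studied by Benjamini and Kesten \cite{BK} and, in continuous space, by Gross \cite{Gross}. There, the law of the walk is known and the scenery is to be inferred from an infinite trajectory. Burdzy \cite{Burdzy} recovers the components of an iterated Brownian motion, where both laws are known. Here, the scenery $g$ is arbitrary, the law of the walk is the unknown, and the horizon is finite. Crossing durations were used to estimate the index of a self-similar process by Jones and Shen \cite{JonesShen}. Our counting of fast increments follows the idea behind L\'evy's modulus of continuity and the fast points of Orey and Taylor \cite{OreyTaylor}. The new ingredient is the comparison of single and double crossings, in which the link cancels.

\section{Proof of Theorem \ref{thm main}}\label{sec main}

All our assertions are preserved under an absolutely continuous change of law, and $x_0$ can be absorbed into $g$. From now on, we therefore take $X=W:=W^H$, defined on $[0,\infty)$ by the Mandelbrot--Van Ness representation
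\[
W_t=\int_{-\infty}^tK_t(y)\,d\widetilde B_y,\qquad K_t(y)=c_H\big((t-y)_+^{H-1/2}-(-y)_+^{H-1/2}\big).
\]
Let $\cF_t$ be the completed $\sigma$-field generated by the increments of the Brownian motion $\widetilde B$ on $(-\infty,t]$. For $0\le u\le t$, we write $m_u(t):=\bE[W_t\,|\,\cF_u]$. Then $W_t-m_u(t)$ is independent of $\cF_u$ and has variance $\kappa^2(t-u)^{2H}$ for some $\kappa>0$. For $t\ge1$, we let $\wh W_t:=m_{t-1}(t)$.

In this section, $c$ and $C$ are positive constants that depend only on $H$ and may change from line to line. For $I=[u,v]$, let $\xi_I:=(W_v-W_u)/|I|^H$. With $\gamma:=H\wedge(1-H)$, we have
\begin{align}
|\bE[\xi_I\xi_J]|&\le C(|I|/|J|)^\gamma&&\text{if }|I|\le|J|,\label{eq cov1}\\
|\bE[\xi_I\xi_J]|&\le C\big(|I||J|/\dist(I,J)^2\big)^{1-H}&&\text{if }I\cap J=\emptyset,\label{eq cov2}\\
\big\|\bE[\xi_I\,|\,\cF_t]\big\|_{L^2}&\le C\big(|I|/\dist(t,I)\big)^{1-H}&&\text{if }t<\min I.\label{eq cov3}
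\end{align}
Indeed, for $J=[u',v']$, the covariance of the two increments is the increment over $I$ of the function $r\mapsto\frac12(|r-u'|^{2H}-|r-v'|^{2H})$. This function is $2H$-H\"older with constant one if $H\le1/2$, and Lipschitz with constant $C|J|^{2H-1}$ if $H>1/2$. This gives \eqref{eq cov1}. For disjoint intervals, the covariance is $H(2H-1)\int_I\int_J|r-r'|^{2H-2}\,dr'\,dr$, which gives \eqref{eq cov2}. Finally, \eqref{eq cov3} follows from $|K_v(y)-K_u(y)|\le C|I|(u-y)^{H-3/2}$ for $y<u$.

It is convenient to rescale time so that the crossings of interest have length of order one. We thus work on an interval $[0,M]$ and set
\[
L:=\log M,\qquad\lambda:=\lambda(1/M)=e^{(\log L)^2},\qquad s:=\lceil\lambda^2\rceil,\qquad\rho:=\lambda^{3H/2}.
\]
We always assume that $M$ exceeds a bound depending only on $H$, and we use freely that $L^p=o(\lambda^q)$ and $\lambda^p=o(M^q)$ for all $p,q>0$. Let $G$ be the event that $\osc(W;I)\le L|I|^H$ for all intervals $I\subset[0,2M]$ with $|I|\ge1/M$, and that $|W_t-\wh W_t|\le L$ for all integers $t\in[1,2M]$. The Borell--TIS inequality and a union bound over dyadic intervals give $\bP(G^c)\le e^{-cL^2}$.

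The proof is organized as follows.
\begin{itemize}
\item Lemma \ref{lemma return} shows that a level reached at a stopping time is approached polynomially often afterwards. This will ensure that the fastest crossings are large deviations.
\item Lemma \ref{lemma decouple} decouples the location of $W$ from its increments over short intervals.
\item Lemma \ref{lemma count} compares the number of events that occur with the sum of their conditional probabilities.
\item Lemma \ref{lemma compare}, the main step, converts single crossings into double crossings and vice versa.
\item Lemma \ref{lemma ratio} deduces a bound for $T_2/T_1$ that is uniform in $g$ and $\delta$.
\end{itemize}

\begin{lemma}\label{lemma return}
There exists $a>0$, depending only on $H$, with the following properties.
\begin{enumerate}
\item[\rm(a)] Let $\tau$ be a stopping time with values in $[0,M]$. With probability at least $1-M^{-a}$, there are at least $M^a$ integers $t\in[\tau+1,\tau+\sqrt M]$ such that $|\wh W_t-W_\tau|\le M^{-a}$.
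\item[\rm(b)] With probability at least $1-M^{-a}$, every value of $W$ on $[M-2\sqrt M,M]$ is also attained on $[M-M^{3/4},M-2\sqrt M]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We first show that at no time does the past push $W$ away on most scales. Let $\mathscr D$ be the set of powers of two in $[M^{1/4},M^{1/3}]$, so that $cL\le|\mathscr D|\le CL$. For an integer $t\ge0$ and $r\in\mathscr D$, let
\[
U_r:=\bZ\cap(3r/2,2r],\qquad\chi_{t,r}(u):=\frac{m_{t+r}(t+u)-W_t}{r^H},\qquad\Gamma_{t,r}:=\frac1{|U_r|}\sum_{u\in U_r}|\chi_{t,r}(u)|.
\]
For $u\in U_r$, the variable $\chi_{t,r}(u)$ is centered Gaussian with variance at most $4$. If $r<r'$, $u\in U_r$ and $u'\in U_{r'}$, then
\[
(rr')^H\,\bE[\chi_{t,r}(u)\chi_{t,r'}(u')]=\bE[W_uW_{u'}]-\int_r^uK_u(y)K_{u'}(y)\,dy.
\]
In the integral we have $r'/2\le u'-y\le2r'$, so it is at most $Cr^{H+1/2}(r')^{H-1/2}$. Together with \eqref{eq cov1}, this gives $|\bE[\chi_{t,r}(u)\chi_{t,r'}(u')]|\le C(r/r')^\gamma$. Hence, $\sum_{r\in\mathscr D}\pm\chi_{t,r}(u_r)$ has variance at most $CL$ for every choice of signs and of $u_r\in U_r$. Summing the exponential moments over the signs, and then averaging over $(u_r)$ with Jensen's inequality, we get $\bE[\exp(\sum_r\Gamma_{t,r})]\le e^{CL}$. By Markov's inequality and a union bound, there is a constant $C_0$ such that, with probability at least $1-1/M$,
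\begin{equation}\label{eq half}
\#\{r\in\mathscr D:\Gamma_{t,r}\le C_0\}\ge|\mathscr D|/2\qquad\text{for all integers }0\le t\le M+1.
\end{equation}

Let $\bar\tau:=\lceil\tau\rceil$. Call $r\in\mathscr D$ \emph{good} if $\Gamma_{\bar\tau,r}\le C_0$ and $|W_{\bar\tau}-W_\tau|\le r^H$. This event belongs to $\cF_{\bar\tau+r}$. If $G$ and \eqref{eq half} hold, at least half of the scales are good. Let $w:=M^{-(1-H)/8}$, and let $N_r$ be the number of $u\in U_r$ with $|\wh W_{\bar\tau+u}-W_\tau|\le w$. For $v\le t-2$, the conditional law of $\wh W_t$ given $\cF_v$ is normal with mean $m_v(t)$ and variance $\kappa^2((t-v)^{2H}-1)$, which is comparable to $(t-v)^{2H}$. If $r$ is good, then $|m_{\bar\tau+r}(\bar\tau+u)-W_\tau|\le(2C_0+1)r^H$ for at least half of all $u\in U_r$. In this case,
\[
\bE[N_r\,|\,\cF_{\bar\tau+r}]\ge cwr^{1-H}\ge cM^{(1-H)/8}.
\]
For $u<u'$, the event that $u$ is counted in $N_r$ belongs to $\cF_{\bar\tau+u-1}$. Given this $\sigma$-field, $u'$ is counted with probability at most $Cw(u'-u)^{-H}$. Therefore,
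\[
\bE[N_r^2\,|\,\cF_{\bar\tau+r}]\le(1+Cwr^{1-H})\,\bE[N_r\,|\,\cF_{\bar\tau+r}].
\]
By the Paley--Zygmund inequality, there are constants $c_0>0$ and $p\in(0,1)$ such that, for good $r$, the event $\{N_r\ge c_0M^{(1-H)/8}\}$ has conditional probability at least $p$. This event belongs to $\cF_{\bar\tau+2r}$, and $2r$ is the next scale. Successive conditioning shows that the probability of its failing at $|\mathscr D|/2$ or more good scales, without ever occurring, is at most $(1-p)^{|\mathscr D|/2}\le M^{-c}$. This proves (a) for small $a$.

(b) Let $b:=M-2\sqrt M$. On $G$, the values of $W$ on $[b,M]$ are within $L(2\sqrt M)^H$ of $W_b$. The process $u\mapsto W_{b-u}-W_b$ is a fractional Brownian motion. Molchan's theorem \cite{Molchan} (see also \cite[Corollary 2]{Aurzada}) states that $\bP(\max_{[0,1]}W\le x)=x^{(1-H)/H+o(1)}$ as $x\downarrow0$. By scaling and symmetry, with probability at least $1-M^{-c}$, the reversed process reaches both of the levels $\pm L(2\sqrt M)^H$ before time $M^{3/4}/2$. The intermediate value theorem gives (b), after decreasing $a$ if necessary.
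\end{proof}

In the next lemma, $\mathscr N_p$ is the standard normal law on $\bR^p$.

\begin{lemma}\label{lemma decouple}
Let $t\ge s$ and $p\le3$. Let $I_1,\dots,I_p\subset[t,\infty)$ be intervals with lengths in $(0,\lambda^{3/2}]$ such that $|\bE[\xi_{I_i}\xi_{I_j}]|\le L^{-4}$ for $i\ne j$. Outside an event of probability at most $e^{-L^2}$, the following holds for all Borel sets $A\subset\bR$ and $A'\subset\bR^p$. The numbers
\[
P_1:=\bP\big(W_t\in A,\ (\xi_{I_1},\dots,\xi_{I_p})\in A'\,\big|\,\cF_{t-s}\big),\qquad P_2:=\bP(W_t\in A\,|\,\cF_{t-s})\,\mathscr N_p(A')
\]
satisfy $P_1\le2P_2+M^{-10}$ and $P_2\le2P_1+M^{-10}$. Moreover,
\begin{equation}\label{eq shift}
\bP(W_t\in A+y\,|\,\cF_{t-s})\le2\,\bP(W_t\in A\,|\,\cF_{t-s})+M^{-10}\qquad\text{for }|y|\le2\rho.
\end{equation}
\end{lemma}

\begin{proof}
Let $J:=[t-s,t]$ and
\[
U:=\frac{W_t-m_{t-s}(t)}{\kappa s^H}=\frac{\xi_J-\bE[\xi_J\,|\,\cF_{t-s}]}{\kappa}.
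\]
By \eqref{eq cov3}, the Gaussian variables $\bE[\xi_{I_i}\,|\,\cF_{t-s}]$ have standard deviation at most $C\lambda^{-(1-H)/2}$. They are therefore bounded in absolute value by $L^{-4}$ outside an event of probability $e^{-L^2}$. The same estimate, \eqref{eq cov1} and our hypothesis show that the conditional covariance matrix of $(U,\xi_{I_1},\dots,\xi_{I_p})$ differs from the identity by $\mathcal O(L^{-4})$. On the ball of radius $L$, the ratio of the conditional density of this vector to the density of $\mathscr N_{p+1}$ is thus $1+\mathcal O(L^{-2})$. Both laws give mass at most $M^{-10}$ to the complement of the ball. This proves the first assertion. The same argument gives \eqref{eq shift}, because $2\rho/(\kappa s^H)\le L^{-4}$.
\end{proof}

Let $\bT:=\bZ\cap[s,M-s]$. We need the following standard form of the conditional Borel--Cantelli lemma; cf.~\cite{Freedman}.

\begin{lemma}\label{lemma count}
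For $t\in\bT$, let $A_t\in\cF_{t+s}$ and $p_t:=\bP(A_t\,|\,\cF_{t-s})$. Then, for $x,y>0$,
\begin{align}
\bP\Big(\sum_{t\in\bT}\one_{A_t}\ge x,\ \sum_{t\in\bT}p_t\le y\Big)&\le\frac yx,\label{eq count1}\\
\bP\Big(\sum_{t\in\bT}\one_{A_t}=0,\ \sum_{t\in\bT}p_t\ge y\Big)&\le2s\,e^{-y/(2s)}.\label{eq count2}
\end{align}
\end{lemma}

\begin{proof}
The event $B_t:=\{\sum_{u\le t}p_u\le y\}$ belongs to $\cF_{t-s}$. Hence, $\bE[\sum_t\one_{A_t\cap B_t}]=\bE[\sum_tp_t\one_{B_t}]\le y$, which gives \eqref{eq count1}. If $t$ runs through one residue class modulo $2s$, successive conditioning gives $\bE[\prod_t\one_{A_t^c}e^{p_t}]\le1$. On the event in \eqref{eq count2}, the sum of $p_t$ over one of these classes is at least $y/(2s)$. Markov's inequality gives \eqref{eq count2}.
\end{proof}

We now fix a continuous function $g$ and $\delta>0$, and consider the $\delta$-crossings of $g\circ W$ in $[0,M]$. Let $E_1$ be the event that there is a crossing of length at most one. Let $E_2$ be the event that there are two such crossings whose left endpoints are between $\lambda/2$ and $4\lambda$ apart. Similarly, let $E'_1(h)$ be the event that there is a crossing of length $h$, and let $E'_2(h)$ be the event that there are two crossings of length $h$ whose left endpoints are exactly $2\lambda h$ apart.

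\begin{lemma}\label{lemma compare}
Let $i,j\in\{1,2\}$. With $a$ as in Lemma \ref{lemma return}, let
\[
\beta:=\frac{32\log\lambda}{aL}\qquad\text{and}\qquad h:=\Big(\frac{j}{(1-\beta)i}\Big)^{1/(2H)}.
\]
Then $\bP(E_i\setminus E_j'(h))\le\lambda^{-1/2}$ for all $M$ exceeding a bound that depends only on $H$.
\end{lemma}

\begin{proof}
Note that $c\le h\le C$. Let $\mathscr L$ be the set of multiples of $1/L$ in $(0,L+1]$. For $\ell\in\mathscr L$, define the closed set
\[
F_\ell:=\{x\in\bR:\osc(g;[x,x+\ell])\ge\delta\}
\]
and the quantities
\[
q_{t,\ell}:=\bP\big(W_t\in F_\ell+[-\rho,\rho]\,\big|\,\cF_{t-s}\big),\qquad V_\ell:=\sum_{t\in\bT}q_{t,\ell},\qquad Q_\ell:=\frac{i\ell^2}2.
\]
The same random variable $V_\ell$ will govern both kinds of crossing, so that we will never have to compute it.

\emph{Step 1. For each $\ell$, outside an event of probability $M^{-c}$, we have $V_\ell\ge M^{a/2}$ whenever $W$ meets $F_\ell$ during $[0,M]$.}

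Let $\tau$ be the minimum of $M$ and the first hitting time of $F_\ell$. Suppose that $W$ meets $F_\ell$ during $[0,M]$, and that $G$ and the conclusions of Lemma \ref{lemma return} hold. By part (b), $\tau\le M-2\sqrt M$. By part (a), at least $M^a-s$ times $t\in\bT$ satisfy $\dist(W_t,F_\ell)\le L+1\le\rho$. By \eqref{eq count1}, the probability that this happens while $V_\ell\le M^{a/2}$ is at most $2M^{-a/2}$.

\emph{Step 2. Outside an event of probability $CL^2/\lambda$, the occurrence of $E_i$ implies that}
\begin{equation}\label{eq step2}
V_\ell\ge M^{a/2}\quad\text{and}\quad V_\ell e^{-Q_\ell}\ge\lambda^{-10}\qquad\text{for some }\ell\in\mathscr L.
\end{equation}

For an integer $t\ge0$, consider all families of $i$ intervals with endpoints in $(t+\lambda^{-1}\bZ)\cap[t,t+5\lambda]$, with lengths in $(0,1+2/\lambda]$, and, if $i=2$, at distance at least $\lambda/3$ from each other. There are at most $C\lambda^6$ such families. Let $D_{t,\ell}$ be the event that, for one of these families, all $i$ increments of $W$ have absolute value at least $\ell-2/L$. Let
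\[
A_{t,\ell}:=D_{t,\ell}\cap\{W_t\in F_\ell+[-\rho,\rho]\}.
\]

Suppose that $E_i\cap G$ occurs. The images of the $i$ crossings under $W$ are nondegenerate intervals of length at most $L$. Let $[x,x+\ell_0]$ be the shortest of them, and round $\ell_0$ up to $\ell\in\mathscr L$. Then $x\in F_\ell$, so that $W$ meets $F_\ell$. Let $t$ be the integer part of the left endpoint of the first crossing. We have $|W_t-x|\le L(5\lambda)^H\le\rho$. Each crossing contains a nondegenerate interval over which $W$ moves by at least $\ell-1/L$. Enlarging this interval to the grid $t+\lambda^{-1}\bZ$ changes the increment by at most $2L\lambda^{-H}\le1/L$. Hence, $A_{t,\ell}$ occurs.

Since $|\mathscr L|\le CL^2$, Step 1 shows that it is enough to prove, for each $\ell$,
\begin{equation}\label{eq step2b}
\bP\Big(\bigcup_{t\in\bZ\cap[0,M]}A_{t,\ell}\cap\big\{V_\ell\ge1,\ V_\ell e^{-Q_\ell}<\lambda^{-10}\big\}\Big)\le\frac C\lambda.
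\end{equation}
We may assume that $e^{-Q_\ell}<\lambda^{-10}$, as the event is empty otherwise. By \eqref{eq cov2}, Lemma \ref{lemma decouple} applies to each of our families. Since $\ell\le L+1$, the relevant $\mathscr N_i$-probability is at most
\[
\exp\Big(-\frac{i(\ell-2/L)_+^2}{2(1+2/\lambda)^{2H}}\Big)\le Ce^{-Q_\ell}.
\]
Summing over the families and over $t$, we find that, outside an event of probability $1/M$,
\[
\sum_{t\in\bT}\bP(A_{t,\ell}\,|\,\cF_{t-s})\le\lambda^7V_\ell e^{-Q_\ell}+\frac1M.
\]
By \eqref{eq count1} with $x=1$, the times $t\in\bT$ contribute at most $\lambda^{-3}+2/M$ to \eqref{eq step2b}. There are at most $3s$ other times. The probability of $D_{t,\ell}$ does not depend on $t$, and Lemma \ref{lemma decouple} with $A=\bR$ bounds it by $\lambda^7e^{-Q_\ell}+1/M\le2\lambda^{-3}$. This proves \eqref{eq step2b}.

\emph{Step 3. For each $\ell$, outside an event of probability $2/M$, the event $E_j'(h)$ occurs whenever}
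\begin{equation}\label{eq step3}
V_\ell e^{-(1-\beta)Q_\ell}\ge\lambda^6.
\end{equation}

For $t\in\bT$, let $A'_t\in\cF_{t+s}$ be the event that
\[
W_t\in F_\ell+[-2/L,-1/L]\qquad\text{and}\qquad W_{t+h}-W_t\ge\ell+3/L.
\]
If $j=2$, we require in addition, with $t':=t+2\lambda h$, that
\[
|W_{t'}-W_t|\le1/L\qquad\text{and}\qquad W_{t'+h}-W_{t'}\ge\ell+3/L.
\]
On $A_t'$, there is $x\in F_\ell$ such that $W$ traverses $[x,x+\ell]$ during $[t,t+h]$ and, if $j=2$, again during $[t',t'+h]$. Thus, $A_t'\subset E_j'(h)$.

By \eqref{eq cov1} and \eqref{eq cov2}, Lemma \ref{lemma decouple} applies to the intervals $[t,t+h]$, $[t,t']$ and $[t',t'+h]$. We have $\mathscr N_1([y,\infty))\ge ce^{-y^2/2}/(1+y)$ for $y\ge0$, and $j\ell^2/(2h^{2H})=(1-\beta)Q_\ell$. The conditions on the increments therefore have standard normal probability at least $cL^{-3}\lambda^{-H}e^{-(1-\beta)Q_\ell}$. Moreover, $F_\ell+[-\rho,\rho]$ is covered by at most $3\rho L$ translates of $F_\ell+[-2/L,-1/L]$, with shifts of size at most $2\rho$. So \eqref{eq shift} gives
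\[
\bP\big(W_t\in F_\ell+[-2/L,-1/L]\,\big|\,\cF_{t-s}\big)\ge\frac{q_{t,\ell}}{6\rho L}-M^{-10}.
\]
It follows that, outside an event of probability $1/M$,
\[
\sum_{t\in\bT}\bP(A_t'\,|\,\cF_{t-s})\ge\lambda^{-3}V_\ell e^{-(1-\beta)Q_\ell}-1.
\]
We now apply \eqref{eq count2} with $y=\lambda^3-1$. The resulting bound $2se^{-c\lambda}$ is smaller than $1/M$, which completes Step 3.

Finally, if $\ell$ satisfies \eqref{eq step2}, then
\[
\log V_\ell-(1-\beta)Q_\ell=\beta\log V_\ell+(1-\beta)(\log V_\ell-Q_\ell)\ge\frac{\beta aL}2-10\log\lambda=6\log\lambda.
\]
This is \eqref{eq step3}. The exceptional events have total probability at most $CL^2/\lambda\le\lambda^{-1/2}$, and none of the bounds depends on $g$ or $\delta$.
\end{proof}

We now return to the time interval $[0,1]$ and write
\[
\theta:=\frac{\log2}{2H}\qquad\text{and}\qquad\varepsilon(l):=\frac{(\log l)^2}{l}.
\]

\begin{lemma}\label{lemma ratio}
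There are constants $C_1$ and $l_0$, depending only on $H$, such that for all continuous $g$, all $\delta>0$ and all $l\ge l_0$, the times $T_j=T_j(g\circ W,\delta)$ satisfy
\[
\bE\Big[\Big(\Big|\log\frac{T_2}{T_1}-\theta\Big|-C_1\varepsilon(l)\Big)_+\one_{\{T_1\le e^{-l}\}}\Big]\le l^{-10}.
\]
\end{lemma}

\begin{proof}
For $\nu\in\bN$, let $L_\nu:=\sqrt\nu$ and $h_\nu:=e^{-L_\nu}$, so that $\log(h_\nu/h_{\nu+1})\le1/L_\nu$. For large $\nu$, we apply Lemma \ref{lemma compare} with $M=1/h_\nu$ to the fractional Brownian motion $M^HW_{\cdot/M}$ and the link $g(M^{-H}\cdot)$. Let $B_\nu$ be the union of the exceptional events for $(i,j)=(1,2)$ and $(i,j)=(2,1)$. Then $\bP(B_\nu)\le2\lambda(h_\nu)^{-1/2}$. Note that $\lambda(bh)/\lambda(h)\to1$ as $h\downarrow0$, uniformly for $b$ in compact subsets of $(0,\infty)$.

If $h_{\nu+1}\le T_1<h_\nu$, then $E_1$ occurs after rescaling. Off $B_\nu$, we obtain the two crossings in $E'_2$, and their distance meets the requirement of Definition \ref{def T}. Thus, $T_2\le(2/(1-\beta))^{1/(2H)}h_\nu$ and
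\begin{equation}\label{eq up}
\log(T_2/T_1)\le\theta+C\varepsilon(L_\nu).
\end{equation}
If $h_{\mu+1}\le T_2<h_\mu$, then $E_2$ occurs after rescaling by $1/h_\mu$. Off $B_\mu$, we obtain in the same way
\begin{equation}\label{eq down}
\log(T_2/T_1)\ge\theta-C\varepsilon(L_\mu).
\end{equation}

Now suppose that $T_1\le e^{-l}$, and let $\nu$ be as above, so that $L_\nu\ge l-1$. We always have $0\le\log(T_2/T_1)\le L_{\nu+1}$. If $B_\nu$ does not occur, then \eqref{eq up} gives $\log(T_2/T_1)\le\theta+1$, and so $\mu$ is defined and satisfies $L_\mu\ge l/2$. If $B_\mu$ does not occur either, then \eqref{eq up} and \eqref{eq down} give $|\log(T_2/T_1)-\theta|\le C_1\varepsilon(l)$. Hence, the expectation is at most
\[
C\sum_{\nu:\,L_\nu\ge l/2}L_\nu\exp\Big(-\frac{(\log L_\nu)^2}2\Big),
\]
which decays faster than every power of $l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
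Let $f$ be continuous with $D:=\osc(f;[0,1])>0$, and let $\delta\le D$. If $[0,1]$ is divided into $\lfloor D/\delta\rfloor$ equal intervals, one of them is a $\delta$-crossing. Hence,
\begin{equation}\label{eq small}
T_1(f,\delta)\le2\delta/D.
\end{equation}
On $\Omega_g$, we therefore have $T_1(g\circ W,2^{-k})\le e^{-k/2}$ for all large $k$. By Lemma \ref{lemma ratio} with $l=k/2$ and Markov's inequality, the probability that this inequality holds while $|\log(T_2/T_1)-\theta|>(C_1+1)\varepsilon(k/2)$ is at most $Ck^{-9}$. The Borel--Cantelli lemma gives \eqref{eq main}.
\end{proof}

\section{Proof of Theorem \ref{thm est}}

Making $g$ constant to the left and to the right of a large interval changes nothing as long as $W$ stays in that interval. We may therefore assume that $g$ is bounded, and constants may now depend on $\|g\|_\infty$.

The observable quantity $\eta_n$ need not control the distance between $z_n$ and $g\circ W$. The next lemma shows that it does control the distance between $z_n$ and $g_n\circ W$ for another deterministic link $g_n$. This is sufficient, because Lemma \ref{lemma ratio} is uniform in the link.

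\begin{lemma}\label{lemma link}
Let $M:=2^{\lceil n/2\rceil}$ and $g_n(x):=\int g(x+\kappa M^{-H}y)\,\mathscr N_1(dy)$. For large $n$, with probability at least $1-2^{-cn}$,
\begin{equation}\label{eq link}
\sup_{0\le t\le1}|z_n(t)-g_n(W_t)|\le4\eta_n.
\end{equation}
\end{lemma}

\begin{proof}
We rescale time by $M$ and space by $M^H$, keeping the names $W$, $g$, $g_n$ and $z_n$. The horizon is then $M$, and $g_n(x)=\int g(x+\kappa y)\,\mathscr N_1(dy)$. The observation grid has mesh $\Delta:=M2^{-n}\in\{1/M,2/M\}$ and contains the integers. The values of $z_n$ are
\[
Z_t:=\frac1\Delta\int_{t-\Delta}^tg(W_u)\,du,\qquad t=\Delta,2\Delta,\dots,M.
\]
Let $\omega_n$ be the supremum in the definition of $\eta_n$. It bounds $|z_n(t)-z_n(u)|$ for $|t-u|\le M^{7/9}$. For each fixed $c>0$, we have $\omega_n+M^{-c}\le\eta_n$ when $n$ is large.

The function $(x,v)\mapsto\int g(x+vy)\,\mathscr N_1(dy)$ is Lipschitz on $\bR\times[\kappa/2,\kappa]$, with a constant that depends only on $H$ and $\|g\|_\infty$. Hence, for integers $t\in[1,M]$,
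\[
\big|\bE[Z_t\,|\,\cF_{t-1}]-g_n(\wh W_t)\big|\le\frac C\Delta\int_{t-\Delta}^t\big(|m_{t-1}(u)-m_{t-1}(t)|+\Delta\big)\,du.
\]
By \eqref{eq cov3}, the right-hand side has $L^2$-norm at most $C/M$. So, with probability at least $1-CM^{-1/2}$,
\begin{equation}\label{eq predict}
\big|\bE[Z_t\,|\,\cF_{t-1}]-g_n(\wh W_t)\big|\le M^{-1/4}\qquad\text{for all integers }t\in[1,M].
\end{equation}

Let $\mathbb G$ be the set of grid points in $(0,M-\sqrt M]$, and let $\tau$ be a stopping time with values in $\mathbb G$. Let $\mathscr S$ consist of the first $N:=\lceil M^a\rceil$ integers described in Lemma \ref{lemma return}(a), or of all of them if there are fewer. Since $\{t\in\mathscr S\}\in\cF_{t-1}$, the sum $\sum_{t\in\mathscr S}(Z_t-\bE[Z_t\,|\,\cF_{t-1}])$ is a sum of martingale differences, and its second moment is at most $CN$. We combine Chebyshev's inequality with Lemma \ref{lemma return}(a), \eqref{eq predict} and the Lipschitz continuity of $g_n$. With probability at least $1-M^{-c}$, we get $|\mathscr S|=N$ and
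\[
\Big|\frac1N\sum_{t\in\mathscr S}Z_t-g_n(W_\tau)\Big|\le M^{-c}.
\]
Each $Z_t$ in this average is within $\omega_n$ of $Z_\tau$. Consequently,
\begin{equation}\label{eq stopped}
\bP\big(|Z_\tau-g_n(W_\tau)|>\eta_n\big)\le M^{-c}.
\end{equation}

Let $d:=\max_{t\in\mathbb G}|Z_t-g_n(W_t)|\le2\|g\|_\infty$, and let $y_i:=2^{i-n/\log n}$ for integers $i\ge0$. We apply \eqref{eq stopped} to the first $t\in\mathbb G$ with $|Z_t-g_n(W_t)|>y_i$, taking $\max\mathbb G$ if there is none. This gives $\bP(d>y_i\ge\eta_n)\le M^{-c}$. Only $\mathcal O(n)$ of these events are nonempty, and some $y_i$ lies in $[\eta_n,2\eta_n]$. Thus, $\bP(d>2\eta_n)\le CnM^{-c}$.

Suppose that $d\le2\eta_n$ and that $G$ and the conclusion of Lemma \ref{lemma return}(b) hold. The oscillation of $g_n\circ W$ between neighboring grid points is at most $CL\Delta^H\le\eta_n$. Hence, $|z_n(t)-g_n(W_t)|\le3\eta_n$ for all $t\le M-2\sqrt M$. For larger $t$, there is $u\in[M-M^{3/4},M-2\sqrt M]$ with $W_u=W_t$, and $|z_n(t)-z_n(u)|\le\eta_n$. This proves \eqref{eq link}.
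\end{proof}

\begin{proof}[Proof of Theorem \ref{thm est}]
Let $f:=g\circ W$ and $f_n:=g_n\circ W$ on $[0,1]$. Since $f$ is continuous, $z_n\to f$ uniformly and $\eta_n\to0$. For fixed $k$ and large $n$, we have $T_1(z_n,2^{-k-1})\ge T_1(f,2^{-k-2})>0$, and so \eqref{eq admissible} eventually holds. Hence, $k_n\to\infty$ for every trajectory.

We first compare $\Theta(z_n,k_n)$ with $\Theta(f_n,k_n)$. Suppose that \eqref{eq link} holds and that $k=k_n\ge4$, so that $8\eta_n\le2^{-k-1}$ by \eqref{eq admissible}. The functions $\phi_j(\delta):=-\log T_j(z_n,\delta)$ are positive and nonincreasing, and $\phi_2\le\phi_1$. For $\delta\ge2^{-k}$, both $\phi_j(\delta)$ and $-\log T_j(f_n,\delta)$ lie between $\phi_j(\delta+8\eta_n)$ and $\phi_j(\delta-8\eta_n)$. Moreover,
\[
\int_{2^{-k}}^{2^{1-k}}\big(\phi_j(\delta-8\eta_n)-\phi_j(\delta+8\eta_n)\big)\,d\delta\le16\eta_n\phi_1(2^{-k-1})\le16\cdot4^{-k}.
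\]
It follows that
\begin{equation}\label{eq Theta}
|\Theta(z_n,k_n)-\Theta(f_n,k_n)|\le32\cdot2^{-k_n}.
\end{equation}

Next, we apply Lemma \ref{lemma ratio} to $g_n$ with $l=k/2$ and average over $\delta\in[2^{-k},2^{1-k}]$. Since $T_1$ is monotone in $\delta$, Markov's inequality shows that the implication
\begin{equation}\label{eq implication}
T_1(f_n,2^{1-k})\le e^{-k/2}\quad\Longrightarrow\quad|\Theta(f_n,k)-\theta|\le(C_1+1)\varepsilon(k/2)
\end{equation}
fails with probability at most $Ck^{-9}$, uniformly in $n$. Let $\Omega_{n,m}$ be the event that \eqref{eq link} holds, and that \eqref{eq implication} holds for all $k\ge m$. For large $n$ and $m$,
\begin{equation}\label{eq Omega}
\bP(\Omega_{n,m}^c)\le2^{-cn}+Cm^{-8}.
\end{equation}
On $\Omega_g$, we have $D:=\osc(f;[0,1])>0$, and \eqref{eq link} implies $\osc(f_n;[0,1])\ge D/2$ for large $n$. By \eqref{eq small}, the premise of \eqref{eq implication} then holds at $k=k_n$ for large $n$. In view of \eqref{eq Theta}, there is thus a random index $n_0$, finite on $\Omega_g$, such that
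\begin{equation}\label{eq final}
|\wh H_n(Y)-H|\le C\varepsilon(k_n)\qquad\text{on }\Omega_g\cap\Omega_{n,m}\cap\{k_n\ge m,\ n\ge n_0\}.
\end{equation}
Letting first $n$ and then $m$ tend to infinity proves convergence in probability.

If $g$ is locally H\"older continuous, then $f$ is almost surely H\"older continuous, and so $\eta_n\le2^{1-n/\log n}$ for large $n$. By the definition of $\eta_n$, we have $T_1(z_n,\delta)\ge2^{-n/9}$ for large $n$ and all $\delta>\eta_n$. Therefore, $m_n:=\lfloor n/(3\log n)\rfloor$ eventually satisfies \eqref{eq admissible}, and so $k_n\ge m_n$. By \eqref{eq Omega} and the Borel--Cantelli lemma, almost surely $\Omega_{n,m_n}$ occurs for all large $n$. Now \eqref{eq final} gives the bound $C\varepsilon(m_n)=\mathcal O((\log n)^3/n)$.
\end{proof}

\section{Proof of Proposition \ref{prop fail}}

Let $\alpha:=R/H$, and let $g$ be a two-sided fractional Brownian motion with Hurst parameter $\alpha$, independent of $W$. By Fubini's theorem, it suffices to prove the assertion for this random link. Let $\psi:=2\cdot\one_{[1/4,3/4]}-1$ on $[0,1]$, so that $\int_0^1\psi(u)\,du=0$. By \eqref{eq Rn} and self-similarity, $(\vartheta_{n,k})_k$ has the same law as $2^{n(1/2-R)+3}(\zeta_k)_k$, where
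\[
\zeta_k:=\int_0^1\psi(u)\big(g(W_{k+u})-g(W_k)\big)\,du.
\]
The sequence $(\zeta_k)$ is stationary. Given $W$, it is centered Gaussian with covariance
\[
r_{k,l}=-\frac12\int_0^1\!\!\int_0^1\psi(u)\psi(v)|W_{k+u}-W_{l+v}|^{2\alpha}\,du\,dv.
\]
In particular, $\bE[\zeta_0^2]$ is a positive multiple of the variance of $\int_0^1\psi(u)W^R_u\,du$, and hence positive. Furthermore,
\[
\cov(\zeta_0^2,\zeta_k^2)=\cov(r_{0,0},r_{k,k})+2\,\bE[r_{0,k}^2].
\]
Expanding $|x|^{2\alpha}$ in Hermite polynomials gives $|\cov(|\xi_I|^{2\alpha},|\xi_J|^{2\alpha})|\le C|\bE[\xi_I\xi_J]|$, where constants may now depend on $\alpha$. By \eqref{eq cov2}, the first term is $\mathcal O(k^{2H-2})$.

For the second term, let $D_k$ be the larger of the oscillations of $W$ on $[0,1]$ and on $[k,k+1]$. Its moments are bounded uniformly in $k$, and $|r_{0,k}|\le D_k^{2\alpha}$. On the event $\{|W_k|\ge k^{H/2}\ge4D_k\}$, the estimate \eqref{eq cov2} for $g$ gives $|r_{0,k}|\le CD_k^2k^{-H(1-\alpha)}$. The complement of this event has probability $\mathcal O(k^{-H/2})$. By the Cauchy--Schwarz inequality, $\bE[r_{0,k}^2]=\mathcal O(k^{-c})$.

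The variance of $2^{-n}\sum_{k<2^n}\zeta_k^2$ therefore decays exponentially in $n$. Chebyshev's inequality and the Borel--Cantelli lemma yield
\[
2^{n(2R-2)}\sum_{k=0}^{2^n-1}\vartheta_{n,k}^2=64\,\bE[\zeta_0^2]+\mathcal O(2^{-cn})\qquad\text{almost surely.}
\]
Hence, $\wh\cR_n(Y)\to R$, and $|\wh\cR_n(bY)-R|=\mathcal O(2^{-cn})$ for $b=(64\,\bE[\zeta_0^2])^{-1/2}$. By \cite[Proposition 2.7(d)]{HSDerivative}, such a bound for some $b\ne0$ implies that $|\cR^s_n(Y)-R|=\mathcal O(n2^{-cn})$. \qed

\begin{thebibliography}{99}

\bibitem{Aurzada}
Frank Aurzada.
\newblock On the one-sided exit problem for fractional Brownian motion.
\newblock {\em Electronic Communications in Probability}, 16:392--404, 2011.

\bibitem{BandtShiha}
Christoph Bandt and Faten Shiha.
\newblock Order patterns in time series.
\newblock {\em Journal of Time Series Analysis}, 28(5):646--665, 2007.

\bibitem{BK}
Itai Benjamini and Harry Kesten.
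\newblock Distinguishing sceneries by observing the scenery along a random walk path.
\newblock {\em Journal d'Analyse Math\'ematique}, 69:97--135, 1996.

\bibitem{Bolko}
Anine Bolko, Kim Christensen, Mikko Pakkanen, and Bezirgen Veliyev.
\newblock A GMM approach to estimate the roughness of stochastic volatility.
\newblock {\em Journal of Econometrics}, 235(2):745--778, 2023.

\bibitem{Burdzy}
Krzysztof Burdzy.
\newblock Some path properties of iterated Brownian motion.
\newblock In {\em Seminar on Stochastic Processes, 1992}, pages 67--87. Birkh\"auser, Boston, 1993.

\bibitem{ChanWood}
Grace Chan and Andrew T.~A. Wood.
\newblock Estimation of fractal dimension for a class of non-Gaussian stationary processes and fields.
\newblock {\em The Annals of Statistics}, 32(3):1222--1260, 2004.

\bibitem{Chong}
Carsten~H. Chong, Marc Hoffmann, Yanghui Liu, Mathieu Rosenbaum, and Gr\'egoire Szymanski.
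\newblock Statistical inference for rough volatility: central limit theorems.
\newblock {\em The Annals of Applied Probability}, 34(3):2600--2649, 2024.

\bibitem{ContDas}
Rama Cont and Purba Das.
\newblock Measuring the roughness of a signal.
\newblock {\em arXiv 2610.05457}, 2026.

\bibitem{Freedman}
David Freedman.
\newblock Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
\newblock {\em The Annals of Probability}, 1(6):910--925, 1973.

\bibitem{Fukasawa}
Masaaki Fukasawa, Tetsuya Takabatake, and Rebecca Westphal.
\newblock Consistent estimation for fractional stochastic volatility model under high-frequency asymptotics.
\newblock {\em Mathematical Finance}, 32(4):1086--1132, 2022.

\bibitem{GJR}
Jim Gatheral, Thibault Jaisson, and Mathieu Rosenbaum.
\newblock Volatility is rough.
\newblock {\em Quantitative Finance}, 18(6):933--949, 2018.

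\bibitem{Gross}
Renan Gross.
\newblock Brownian motion can feel the shape of a drum.
\newblock {\em arXiv 2011.14153}, 2020.

\bibitem{HallRoy}
Peter Hall and Rahul Roy.
\newblock On the relationship between fractal dimension and fractal index for stationary stochastic processes.
\newblock {\em The Annals of Applied Probability}, 4(1):241--253, 1994.

\bibitem{HSDerivative}
Xiyue Han and Alexander Schied.
\newblock Estimating the roughness exponent of stochastic volatility from discrete observations of the integrated variance.
\newblock {\em arXiv 2307.02582}, 2023. Version of December 2026.

\bibitem{HSGirsanov}
Xiyue Han and Alexander Schied.
\newblock A criterion for absolute continuity relative to the law of fractional Brownian motion.
\newblock {\em Electronic Communications in Probability}, 29:1--10, 2024.

\bibitem{HSRate}
Xiyue Han and Alexander Schied.
\newblock On the rate of convergence of estimating the Hurst parameter of rough stochastic volatility models.
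\newblock {\em arXiv 2504.09276}, 2025.

\bibitem{JonesShen}
Owen~D. Jones and Yuan Shen.
\newblock Estimating the Hurst index of a self-similar process via the crossing tree.
\newblock {\em IEEE Signal Processing Letters}, 11(4):416--419, 2004.

\bibitem{Molchan}
George~M. Molchan.
\newblock Maximum of a fractional Brownian motion: probabilities of small values.
\newblock {\em Communications in Mathematical Physics}, 205(1):97--111, 1999.

\bibitem{OreyTaylor}
Steven Orey and S.~James Taylor.
\newblock How often on a Brownian path does the law of iterated logarithm fail?
\newblock {\em Proceedings of the London Mathematical Society (3)}, 28:174--192, 1974.

\end{thebibliography}
\end{document}
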